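# Concurrent Learning of Nonlinear Parameters with a Universal Periodic Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that an update law which is linear in the prediction error can learn nonlinearly entering parameters globally, without convexity, monotonicity or differentiability. The recorded model is assumed to be globally Lipschitz in the parameters, and to separate the true parameter from all other values at a linear rate. The law has one auxiliary scalar state and a periodic gain, and the same gain serves every model with the given dimensions and constants. For exact data, convergence is globally exponential. The separation condition is necessary, and in continuous time neither the auxiliary state nor the time variation can be dropped in general. The gain is obtained by a compactness argument. For a scalar prediction error and exact data, an explicit sampled schedule with three auxiliary states is also given, with length exponential in the number of parameters. As an application, smooth systems satisfying global Lipschitz and differential observability bounds are shown to have fast-sampled observers in their own coordinates, with linear periodic output injection and two extra states.

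## 1 Introduction

Concurrent learning (CL) is a form of adaptive control in which stored measurements keep driving the parameter estimate after the excitation has died out [6]. When the parameters enter linearly, a matrix times the prediction error is a globally convergent update, provided that the record has full rank. When they enter nonlinearly, the squared prediction error can have many local minima. Recursive laws with global guarantees then rely on structure such as convexity or concavity [2] or monotonicity [17, 18, 20]. Without such structure, the available methods use a search logic [10, 19] or solve a global least-squares problem at every step [12]. Extremum seeking by Lie bracket averaging [7] approximates the gradient flow and inherits its local minima.

In [3], Anubi combined CL with model predictive control for plants that need not be linearly parameterized. Between two optimizations, the estimate there moves along a fixed linear image of the recorded prediction error. This linear map, called an instrument below, is assumed to make the model strongly monotone on the whole parameter set. Such an instrument may fail to exist even when the record determines the parameter perfectly. This raises the question of which models can be learned at all by a prescribed gain times the prediction error.

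In this paper, the question is answered for globally Lipschitz models and exponential convergence. Let $y=F(\theta)+d\in\mathbb R^m$ be the record, where $\theta\in\mathbb R^p$ is unknown and $d$ is a fixed recording error. Suppose that $F$ is $L$-Lipschitz and that $\|F(\vartheta)-F(\theta)\|\ge\lambda\|\vartheta-\theta\|$ for all $\vartheta$. The results are as follows.

1. One periodic linear law with $p+1$ states converges globally and exponentially for all such models when $d=0$. In general, the error at the ends of the periods is asymptotically at most $(1+\varepsilon)\|d\|/\lambda$, with $\varepsilon>0$ prescribed (Theorem 2). For $m\ge p$, no estimator improves on the factor $1/\lambda$.
2. The lower bound on $F$ is necessary. Some such models admit neither an exponentially convergent continuous-time linear law with $p$ states nor a constant-gain one of any order (Theorem 1).
3. For $m=1$, $d=0$ and $\kappa=L/\lambda\ge2$, an explicit sampled law with three auxiliary states halves the error in $\kappa^{O(p)}$ steps. At least $\frac12((\kappa-1)/2)^p$ steps are needed (Theorem 3).
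4. Under global Lipschitz and differential observability bounds, and with fast sampling, a copy of a smooth nonlinear plant with linear periodic output injection and two extra states is a global observer (Theorem 4). High-gain designs under such hypotheses work in other coordinates and must invert an immersion [8] or extend it to a diffeomorphism [4]. Neither operation is needed here.

Periodic gains have long been used for linear plants and families of them [5, 9, 14]. Steering a continuum of systems with one input through polynomial approximation is an idea from ensemble control [1, 13]. The patching in Lemma 3 follows the Stone–Weierstrass theorem for modules [15], and the step count is bounded below by the classical argument of [16]. The new ingredient is that a single scalar state can use the model itself to multiply, without the gain knowing the model.

Section 2 fixes the notation. Section 3 states the learning problem and its necessary conditions. The periodic scheme is constructed in Section 4 and sampled in Section 5. Examples are given in Section 6, and Section 7 concludes.

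## 2 Notation

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_j$ is the $j$th unit vector. The Jacobian of $F$ is $DF$, and $J^\dagger$ is the pseudoinverse of $J$. The symbols $C$ and $O(\cdot)$ involve constants that do not depend on the particular model, record or initial state.

Kirszbraun's theorem [11] is used in the following form: a Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^p$ extends to $\mathbb R^m$ with the same Lipschitz constant.

## 3 Concurrent Learning

In this section, the class of update laws is defined and its limits are derived. Consider the plant $\dot x=f(x,u,\theta)$ with recorded points $(x_j,u_j)$, such as the collocation nodes in [3]. Let $F(\vartheta)$ stack the vectors $f(x_j,u_j,\vartheta)$, and let $y$ stack the recorded derivatives. Then

$$y=F(\theta)+d,\qquad r(\vartheta)\triangleq y-F(\vartheta),\tag{1}$$

where $d$ collects the measurement and differentiation errors and $r$ is the prediction error. Only (1) and the following assumptions are used, with $0<\lambda\le L$.

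**(A1)** $F:\mathbb R^p\to\mathbb R^m$ is $L$-Lipschitz.

**(A2)** $\|F(\vartheta)-F(\theta)\|\ge\lambda\|\vartheta-\theta\|$ for all $\vartheta\in\mathbb R^p$.

**Definition 1 (Linear law).** A linear law with $q\ge0$ auxiliary states $s\in\mathbb R^q$ is

$$\frac{d}{dt}\begin{bmatrix}\hat\theta\\ s\end{bmatrix}=K(t)\begin{bmatrix}r(\hat\theta)\\ s\end{bmatrix},\tag{2}$$

where $K$ is measurable, locally bounded and independent of $y$. Its error is $E=\max\{\|\hat\theta-\theta\|,\|s\|\}$. The law is *exponentially convergent* for $(F,\theta)$ if there are $M,\omega>0$ such that, when $d=0$, every solution satisfies $E(t)\le M\exp(-\omega t)E(0)$.

The update in [3] is an Euler step of (2) with $q=0$ and a constant gain.

Write $z=(\hat\theta,s)$. By (A1) and Gronwall's inequality, on a bounded time interval $z(t)$ is a $C$-Lipschitz function of $z(0)$, and

$$\|z(t)-z(0)\|\le C\big(\|r(\hat\theta(0))\|+\|s(0)\|\big).\tag{3}$$

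Here $C$ depends only on $L$ and on the gain over that interval.

**Theorem 1.** Suppose that (A1) holds.

(a) If some linear law is exponentially convergent for $(F,\theta)$, then (A2) holds for some $\lambda>0$.

Suppose further that $F$ is continuously differentiable near two points $\theta$ and $\theta'$.

(b) If $DF(\theta')=-DF(\theta)$, then no linear law with $q=0$ is exponentially convergent for both points.

(c) If $DF(\theta')=DF(\theta)S$ with $\det S<0$, then no linear law with constant gain is exponentially convergent for both points, whatever $q$ is.

*Proof.* For (a), start at $(\vartheta,0)$ and choose $t$ with $M\exp(-\omega t)\le1/2$. By (3),

$$\tfrac12\|\vartheta-\theta\|\le\|\hat\theta(t)-\vartheta\|\le C\|F(\vartheta)-F(\theta)\|.$$

For the other parts, note that exponential convergence forces the transition matrices of both linearizations to tend to zero.

In (b), Liouville's formula gives their determinants as $\exp\big(\mp\int_0^t\operatorname{tr}(K(\sigma)DF(\theta))\,d\sigma\big)$. The product of these is one, which is a contradiction.

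In (c), the linearizations are $A=K\operatorname{diag}(-DF(\theta),I)$ and $A\operatorname{diag}(S,I)$. Their determinants vanish or have opposite signs, so the two matrices cannot both be Hurwitz. ∎

*Remark 1.* Compact parameter sets are covered by (A1) and (A2). Let $\Theta$ be compact and convex, with projection $\Pi$. Let $F_0$ be continuously differentiable near $\Theta$ and injective on $\Theta$, with $DF_0$ of full column rank there. By compactness, $F_0$ is bi-Lipschitz on $\Theta$. Hence

$$F(\vartheta)=\big(F_0(\Pi\vartheta),\ \vartheta-\Pi\vartheta\big)$$

satisfies both assumptions, with the same constants for all $\theta\in\Theta$. The record is padded with zeros. The rank condition is the excitation condition of [3]. It does not imply injectivity, as $(\cos\vartheta,\sin\vartheta)$ on $[0,2\pi]$ shows.

*Remark 2.* A monotone instrument is a matrix $\Gamma$ with $\operatorname{tr}(\Gamma DF_0(\vartheta)vv^T)>0$ for all $\vartheta\in\Theta$ and $\|v\|=1$. By separation, one exists exactly when zero lies outside the convex hull of the matrices $DF_0(\vartheta)vv^T$. No condition of this kind is needed below.

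## 4 Periodic Concurrent Learning Scheme

In this section, the gain is constructed for $q=1$. The state $s$ is used to examine the model around the current estimate, and the results are added to $\hat\theta$ in small increments.

A *program* is a finite list of constant gains, each applied for one time unit. Suppose that it starts at $(\hat\theta_0,s)$. The resulting displacement of $\hat\theta$ and the final auxiliary state depend only on $s$ and on the *local model*

$$R(\xi)=r(\hat\theta_0+\xi).$$

For $\rho>0$, replacing $(R,s)$ by $(\rho R(\cdot/\rho),\rho s)$ multiplies both results by $\rho$. It is therefore natural to work on

$$\mathcal Z=\{R:\mathbb R^p\to\mathbb R^m\ :\ R\text{ is }L\text{-Lipschitz},\ \|R(0)\|=1\}.$$

By the Arzelà–Ascoli theorem, $\mathcal Z$ is compact under uniform convergence on bounded sets.

A *probe* is a program that returns $\hat\theta$ to its starting point for every $R$ and $s$. It is identified with its final auxiliary state $\Psi(R,s)$, which is continuous on $\mathcal Z\times\mathbb R$ by Gronwall's inequality. Probes can be concatenated. Two kinds are needed.

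**(P1)** For $c>0$, the step $\dot s=(\ln c)s$, with $\hat\theta$ fixed, gives $\Psi=cs$.

**(P2)** For $\Gamma\in\mathbb R^{p\times m}$, $\xi\in\mathbb R^p$ and $\eta\in\mathbb R^m$, apply the following five steps, where $r=r(\hat\theta)$.

| Step | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d\hat\theta/dt$ | $\Gamma r$ | $\xi s$ | $\xi\eta^Tr$ | $-\xi s$ | $-\Gamma r$ |
| $ds/dt$ | $0$ | $0$ | $\eta^Tr$ | $0$ | $0$ |

Let $\varphi=\varphi_\Gamma(R)$ be the displacement made in step 1. During step 3, $\hat\theta-\xi s$ stays equal to $\hat\theta_0+\varphi$. Step 4 therefore returns $\hat\theta$ to that point, and step 5 reverses step 1. Thus (P2) is a probe, and $\Psi$ is the time-one map of

$$\dot s=\eta^TR(\varphi+\xi s).\tag{4}$$

In particular, $\Gamma=0$ and $\xi=0$ give the translation $\Psi=s+\eta^TR(0)$.

### 4.1 Stability Analysis

Let $\mathcal W$ be the closed linear span of all probes, under uniform convergence on compact subsets of $\mathcal Z\times\mathbb R$. Concatenation shows that

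$$w\in\mathcal W\quad\Longrightarrow\quad w(R,\Psi(R,s))\in\mathcal W\quad\text{for every probe }\Psi.\tag{5}$$

Define

$$\mathcal A=\{\mu\in C(\mathcal Z):\ \mu(R)\,s\in\mathcal W\}.$$

These are the model-dependent factors by which combinations of probes can multiply $s$.

**Lemma 1.** The set $\mathcal A$ is a closed algebra containing the constants. Moreover, fix $\Gamma$, $\xi$ and $l\in\{1,\dots,m\}$, and put

$$g(R,s)=\mathbf e_l^T\big[R(\varphi+\xi s)-R(\varphi)\big],\qquad\varphi=\varphi_\Gamma(R).$$

Then, for every smooth compactly supported $\chi:\mathbb R^m\to\mathbb R$, the algebra contains

$$\mu(R)=\int\chi(\eta)\,\frac{g(R,\eta^TR(0))}{\eta^TR(0)}\,d\eta.\tag{6}$$

*Proof.* Clearly $\mathcal A$ is a closed linear space containing the constants. If $\mu\in\mathcal A$, then (5) gives $\mu\Psi\in\mathcal W$ for every probe. Hence $\mu\mathcal W\subset\mathcal W$, so $\mathcal A$ is closed under products.

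With $\eta=t\mathbf e_l$, the probe (4) equals $s+t\,\mathbf e_l^TR(\varphi+\xi s)+O(t^2)$, uniformly on compact sets. Subtract the same probe with $\xi=0$, divide by $t$, and let $t\to0$. This gives $g\in\mathcal W$.

Next, consider

$$G(R,s)=\int_0^1g(R,cs)\,\frac{dc}{c}=\int_0^s\frac{g(R,\sigma)}{\sigma}\,d\sigma.$$

Since $|g(R,s)|\le L\|\xi\||s|$, the contribution of $c\le c_*$ is at most $c_*L\|\xi\||s|$. The rest is a limit of Riemann sums that lie in $\mathcal W$ by (P1) and (5). Hence $G\in\mathcal W$.

Write $b=R(0)$. Translations and Riemann sums show in the same way that $\mathcal W$ contains

$$\bar G(R,s)=\int\chi(\eta)\,G(R,s+\eta^Tb)\,d\eta=\int\chi(\eta-sb)\,G(R,\eta^Tb)\,d\eta,$$

where $\|b\|=1$ was used. By the last expression, all $s$-derivatives of $\bar G$ are continuous on $\mathcal Z\times\mathbb R$. Consequently, as $c\downarrow0$,

$$\frac{\bar G(R,2cs)-\bar G(R,cs)}{c}\longrightarrow s\,\partial_s\bar G(R,0)$$

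uniformly on compact sets. Thus $\partial_s\bar G(\cdot,0)\in\mathcal A$. Finally, $G$ is Lipschitz in $s$, with derivative $g/s$ for $s\ne0$. Dominated convergence identifies $\partial_s\bar G(R,0)$ with (6). ∎

Call $R,R'\in\mathcal Z$ *equivalent* if $\mu(R)=\mu(R')$ for all $\mu\in\mathcal A$. The next lemma shows that the equivalence classes are very small.

**Lemma 2.** If $R$ and $R'$ are equivalent, then one of the following holds:

- $R'=R$;
- $R'(\xi)=-R(-\xi)$ for all $\xi$;
- $R$ and $R'$ are affine with the same linear part.

*Proof.* Let $b=R(0)$ and $b'=R'(0)$. Since $\chi$ in (6) is arbitrary,

$$\frac{R(\varphi+\xi s)-R(\varphi)}{s}=\frac{R'(\varphi'+\xi s')-R'(\varphi')}{s'}\tag{7}$$

whenever $s=\eta^Tb$ and $s'=\eta^Tb'$ are both nonzero. Here $\Gamma,\xi,\eta$ are arbitrary, $\varphi=\varphi_\Gamma(R)$ and $\varphi'=\varphi_\Gamma(R')$.

If $b'=\pm b$, take $\Gamma=0$ and $\eta=b$. Then (7) gives $R(\xi)=\pm R'(\pm\xi)$, which is one of the first two cases.

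Otherwise $b$ and $b'$ are linearly independent, so $(s,s')$ ranges over $\mathbb R^2$. Each side of (7) is then independent of its scalar argument. Taking $\Gamma=0$ shows that $B=R-b$ equals $R'-b'$ and satisfies $B(s\xi)=sB(\xi)$ for all real $s$. For general $\Gamma$,

$$B(\varphi+\xi)-B(\varphi)=\frac{B(\varphi+s\xi)-B(\varphi)}{s}=B(\xi+\varphi/s)-\frac{B(\varphi)}s.$$

Letting $s\to\infty$ gives $B(\varphi+\xi)=B(\varphi)+B(\xi)$. By homogeneity,

$$B(\xi+c\varphi)=B(\xi)+cB(\varphi)\qquad\text{for all real }c.$$

The choices $\Gamma=t\mathbf e_jb^T$ give $\varphi=t\mathbf e_j+O(t^2)$, and these vectors form a basis for small $t>0$. Hence $B$ is linear. ∎

Now fix $\delta\in(0,1)$. Call $a\in\mathbb R^p$ a *target* of $R\in\mathcal Z$ if

$$\|R(a)\|\le\delta\lambda\|a\|\qquad\text{and}\qquad\|R(\xi)-R(a)\|\ge\lambda\|\xi-a\|\quad\text{for all }\xi.\tag{8}$$

A target is a possible position of the true parameter relative to the estimate. Taking $\xi=0$ and using the Lipschitz bound gives $(1-\delta)\lambda\|a\|\le1\le2L\|a\|$. The set $\mathcal T$ of pairs $(R,a)$ satisfying (8) is closed, and is therefore compact.

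**Lemma 3.** There are probes $\Psi_1,\dots,\Psi_N$, vectors $v_1,\dots,v_N\in\mathbb R^p$ and $c_0>0$ such that

$$Q(R)=\sum_{i=1}^Nv_i\Psi_i(R,0)$$

satisfies $a^TQ(R)\ge c_0$ for all $(R,a)\in\mathcal T$.

*Proof.* First it is shown that a constant instrument works on each equivalence class. That is, for each $R_0\in\mathcal Z$ there is a matrix $\Gamma_0$ with

$$a^T\Gamma_0R(0)>0\quad\text{whenever }(R,a)\in\mathcal T\text{ and }R\text{ is equivalent to }R_0.\tag{9}$$

It may be assumed that some member of the class has a target.

Suppose that $R_0$ is affine with linear part $J$. By Lemma 2, the same is true of its whole class. By (8), $\|J\xi\|\ge\lambda\|\xi\|$ for all $\xi$. The choice $\Gamma_0=-J^\dagger$ gives

$$\|\Gamma_0R(0)-a\|=\|J^\dagger R(a)\|\le\delta\|a\|,$$

which implies (9).

Suppose that $R_0$ is not affine. Its class contains at most one other member, namely $-R_0(-\cdot)$, whose targets are the negatives of those of $R_0$. By (8), the map $R_0(a)\mapsto a$, with $a$ ranging over the targets of $R_0$, is well defined and $1/\lambda$-Lipschitz. Let $v$ be the value at zero of a Kirszbraun extension. Then

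$$\|v-a\|\le\|R_0(a)\|/\lambda\le\delta\|a\|$$

for every target $a$ of $R_0$. Thus $\Gamma_0=vR_0(0)^T$ satisfies (9) for both possible members.

Next, these instruments are patched together. Let $\mathcal B$ be the set of $R$ that have a target with $a^T\Gamma_0R(0)\le0$. It is compact, and none of its members is equivalent to $R_0$. For each $R\in\mathcal B$, some element of $\mathcal A$ equals $0$ at $R_0$ and $2$ at $R$. A finite sum of squares of such elements gives $\nu\in\mathcal A$ with $\nu(R_0)=0$ and $\nu>1$ on $\mathcal B$.

By Lemma 1 and the Weierstrass theorem, $\psi=\max\{0,1-\nu\}$ belongs to $\mathcal A$. It equals one at $R_0$ and vanishes on $\mathcal B$. As $R_0$ varies, finitely many of the sets $\{\psi>0\}$ cover $\mathcal Z$. With the corresponding pairs $(\psi_j,\Gamma_j)$, put

$$Q_0(R)=\sum_j\psi_j(R)\,\Gamma_jR(0).$$

Then $a^TQ_0(R)$ is positive on the compact set $\mathcal T$, so it is at least some $2c_0>0$.

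Each component of $Q_0$ is a sum of terms $\psi_j(R)\eta^TR(0)$. Such a term is the value at $s=0$ of $\psi_j(R)(s+\eta^TR(0))$, which lies in $\mathcal W$ by (5). Hence $Q_0$ is a uniform limit of functions of the required form. Since targets are bounded, a close enough approximation proves the lemma. ∎

The main result can now be stated.

**Theorem 2.** Let $p,m\ge1$, $0<\lambda\le L$, $\varepsilon\in(0,1)$ and $T_s>0$ be given. There are a piecewise constant $T_s$-periodic gain $K(t)\in\mathbb R^{(p+1)\times(m+1)}$ and a constant $C$, depending only on these numbers, with the following property.

For every $(F,\theta)$ satisfying (A1) and (A2), every $d$, every initial state and every integer $k\ge0$, the solution of (2) satisfies

$$E((k+1)T_s)\le\max\Big\{\varepsilon E(kT_s),\ (1+\varepsilon)\frac{\|d\|}{\lambda}\Big\},\tag{10}$$

$$E(t)\le C\big(E(kT_s)+\|d\|\big),\qquad kT_s\le t\le(k+1)T_s.\tag{11}$$

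In particular, the law is exponentially convergent for all these models.

*Proof.* Choose $\delta<1$ with $1/\delta<1+\varepsilon$, and apply Lemma 3. For $\beta\in(0,1]$, define a *cycle* as follows. First apply (P1) with $c=\beta$. Then, for $i=1,\dots,N$:

1. run the probe $\Psi_i$;
2. apply $d\hat\theta/dt=\beta v_is$ for one time unit, with $s$ fixed;
3. apply (P1) with $c=\beta$.

Let $(\hat\theta,s)$ be the state before the cycle, and let the superscript $+$ mark values after it. Put

$$\rho=\|r(\hat\theta)\|,\qquad W=\rho+|s|.$$

For $\rho>0$, define $R(\xi)=r(\hat\theta+\rho\xi)/\rho\in\mathcal Z$. Until $\beta$ is fixed, all constants are independent of $\beta$.

By (3) and induction on $i$, each probe starts within $O(\beta W)$ of $(\hat\theta,0)$. By Lipschitz dependence and scaling, it returns $\rho\Psi_i(R,0)+O(\beta W)$. Therefore

$$\hat\theta^+=\hat\theta+\beta\rho\,Q(R)+O(\beta^2W),\qquad s^+=O(\beta W).\tag{12}$$

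If $\rho=0$, the same formulas hold without the term containing $Q$.

Let $e=\|\hat\theta-\theta\|$ and $\Delta=\|d\|/(\delta\lambda)$. Then $\rho\le2L\max\{e,\Delta\}$ and $W\le C\max\{E,\Delta\}$. There are two cases.

*Case $e>\Delta$.* Here $\rho\ge\lambda e-\|d\|\ge(1-\delta)\lambda e>0$. The vector $a=(\theta-\hat\theta)/\rho$ satisfies $R(a)=d/\rho$ and is a target of $R$. Lemma 3 gives

$$(\theta-\hat\theta)^T\rho\,Q(R)\ge c_0\rho^2\ge c_1e^2,\qquad c_1=c_0(1-\delta)^2\lambda^2.$$

Since $Q$ is bounded and $\rho\le2Le$,

$$\|\hat\theta+\beta\rho Q(R)-\theta\|^2\le(1-2c_1\beta+C\beta^2)e^2.$$

Together with (12), this yields $E^+\le(1-c_1\beta/2)E$ for small $\beta$.

*Case $e\le\Delta$.* Here (12) gives $E^+\le\Delta+C\beta(\Delta+E)$. If $E\le4\Delta$, this is at most $(1+5C\beta)\Delta$. If $E>4\Delta$, it is at most $E/2$ for small $\beta$.

Fix $\beta$ small enough for both cases, with $c_1\beta\le1$ and $(1+5C\beta)/\delta\le1+\varepsilon$. Every cycle then satisfies

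$$E^+\le\max\big\{(1-c_1\beta/2)E,\ (1+\varepsilon)\|d\|/\lambda\big\}.\tag{13}$$

Repeat the cycle until the accumulated contraction factor is at most $\varepsilon$. Replacing $K(t)$ by $\sigma K(\sigma t)$ only rescales time, so this program can be fitted into one period $T_s$. This proves (10).

Applying (3) within each cycle and using (13) proves (11). The constant obtained does not depend on the number of repetitions. ∎

**Corollary 1.** There is one piecewise constant gain with $q=1$, depending only on $p$ and $m$, that is exponentially convergent for every $(F,\theta)$ satisfying (A1) and (A2) with any constants. This gain need not be periodic or bounded. By Theorem 1(a), it succeeds on every Lipschitz model on which any linear law is exponentially convergent.

*Proof.* For each $j\ge1$, fix a cycle for $L=j$ and $\lambda=1/j$. Let $C_j\ge1$ be its constant in (11). On $[j-1,j]$, repeat this cycle often enough to contract by the factor $1/(2C_{j+1})$.

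A given model satisfies the assumptions of all blocks from some index on. For these blocks, and with $d=0$,

$$\sup_{j\le t\le j+1}E(t)\le C_{j+1}E(j)\le E(j-1)/2.$$

By (3), the finitely many earlier blocks multiply the error by at most a constant. ∎

*Remark 3.* For $m\ge p$, the factor $1/\lambda$ in (10) cannot be improved by any estimator. Take $F(\vartheta)=\lambda\vartheta$, padded with zeros. The record $y=0$ is produced by both $\theta=\pm\sigma\mathbf e_1/\lambda$ with $\|d\|=\sigma$. Every estimate is at least $\sigma/\lambda$ away from one of these values.

*Remark 4.* The gain does not depend on the record, so the record may be replaced at every multiple of $T_s$, provided that (A1) and (A2) persist. The estimate makes excursions within a period, and a controller should use the held value $\hat\theta(kT_s)$.

For instance, suppose that a predictive controller designed for $\vartheta$ gives $\dot V\le-(k_1-k_2\|\vartheta-\theta\|)V$ along the true plant. Here $k_1,k_2>0$ and $V$ is comparable to $\|x\|^2$. By (10), $x$ then tends to zero exponentially whenever $(1+\varepsilon)k_2\|d\|<k_1\lambda$.

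## 5 Sampled Implementation

In this section, the scheme is converted to a sequence of steps

$$\begin{bmatrix}\hat\theta\\ s\end{bmatrix}\leftarrow\begin{bmatrix}\hat\theta\\ s\end{bmatrix}+K_j\begin{bmatrix}r(\hat\theta)\\ s\end{bmatrix}.\tag{14}$$

The number of steps is then examined, and the result is applied to state estimation.

**Lemma 4.** Given $p,m,\lambda,L$ and $\varepsilon$ as in Theorem 2, there is a finite sequence of steps (14) with $q=1$ after which

$$E^+\le\varepsilon E+(1+\varepsilon)\|d\|/\lambda$$

for every model satisfying (A1) and (A2). Each $K_j$ has at most one nonzero column.

*Proof.* Apply Theorem 2 with $\varepsilon/2$. Split each constant piece of the gain into $\nu$ equal subintervals. On each subinterval, take one Euler step for each column in turn.

The vector fields are uniformly Lipschitz and have size $O(E+\|d\|)$ along the solution, where $E$ is the initial error. Thus the local error is $O((E+\|d\|)/\nu^2)$. By the discrete Gronwall inequality, the final error is $O((E+\|d\|)/\nu)$. It remains to take $\nu$ large. ∎

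The compactness argument gives no bound on the number of steps. For $m=1$, such a bound follows from a direct construction. With exact data, every model reduces to this case if the law is fed the norm $\|y-F(\hat\theta)\|$.

**Theorem 3.** Let $m=1$, $d=0$ and $\kappa=L/\lambda\ge2$. There is an explicit sequence of at most $\kappa^{Cp}$ steps (14), with $q=3$ and an absolute constant $C$, that halves $E$ for every model satisfying (A1) and (A2) and every initial state.

Every sequence with this property, for any $q$, has at least $\frac12((\kappa-1)/2)^p$ steps.

*Proof.* Rescale so that $\lambda=1$. All constants in this proof are absolute. Note that a step (14) can overwrite an auxiliary state.

A cycle starts with $s_1\leftarrow\rho=r(\hat\theta)$. If $\rho=0$, then $\hat\theta=\theta$, and the steps below leave it there. Otherwise, measure displacements and auxiliary states in units of $\rho$, and put

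$$R(\xi)=r(\hat\theta+\rho\xi)/\rho,\qquad a=(\theta-\hat\theta)/\rho.$$

Then $R(0)=1$, $1/\kappa\le\|a\|\le1$, and $\|\xi-a\|\le|R(\xi)|\le\kappa\|\xi-a\|$.

*A descent direction.* Let $\Xi$ be a $1/(4\kappa^2)$-net in the unit ball, with $n_1\le(1+8\kappa^2)^p$ points. Let $n_2$ be the least positive integer for which

$$P_0\triangleq\Big(1-\frac1{64\kappa^4}\Big)^{n_2}\le\frac1{4\kappa^2n_1}.$$

Define the weights $P(\xi)=\big(1-R(\xi)^2/(4\kappa^2)\big)^{n_2}\in[0,1]$ for $\xi\in\Xi$.

Net points within $1/(2\kappa)$ of $a$ satisfy $a^T\xi\ge1/(2\kappa^2)$, and the nearest one has weight at least $P_0$. All other points have weight at most $(1-1/(16\kappa^4))^{n_2}\le P_0^4$. Hence

$$a^T\sum_{\xi\in\Xi}P(\xi)\xi\ \ge\ \frac{P_0}{2\kappa^2}-n_1P_0^4\ \ge\ \frac{P_0}{4\kappa^2}.\tag{15}$$

*Multiplication.* For a positive integer $n_3$, put

$$M_\xi(w)=w+\frac1{n_3}\sum_{j=0}^{n_3^2-1}\Big[R\Big(\Big(\frac j{n_3^2}+\frac w{n_3}\Big)\xi\Big)-R\Big(\frac j{n_3^2}\xi\Big)\Big].$$

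Up to an error $O(\kappa/n_3)$, the second term equals

$$n_3\int_0^1\big[R((c+w/n_3)\xi)-R(c\xi)\big]dc=n_3\Big(\int_1^{1+w/n_3}-\int_0^{w/n_3}\Big)R(c\xi)\,dc.$$

Since $R(0)=1$, it follows that

$$M_\xi(w)=wR(\xi)+O\big(\kappa(1+w^2)/n_3\big).\tag{16}$$

Suppose that $w$ is held in one of $s_2,s_3$. A multiple of any value of $R$ in this sum can be added to the other in three steps (14): shift $\hat\theta$ by a linear function of $s_1$ and $w$, add a multiple of $r$, and shift back.

*The cycle.* Let $\beta=1/(n_1n_3^2)$. For each $\xi\in\Xi$, set $s_2\leftarrow s_1$ and repeat the pair

$$s_3\leftarrow M_\xi(s_2),\qquad s_2\leftarrow s_2-M_\xi(s_3)/(4\kappa^2)$$

$n_2$ times. Then add $\beta\xi s_2$ to $\hat\theta$.

Take $n_3=\lceil C'n_1n_2\kappa^3/P_0\rceil$, with $C'$ a large absolute constant. As long as $|s_2|\le2$ after each pair, the base point has moved by at most $2\beta n_1$. This changes each value of $M_\xi$ by $O(\kappa/n_3)$.

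By (16), each pair multiplies $s_2$ by $1-R(\xi)^2/(4\kappa^2)\in[0,1]$, up to an additive error $O(\kappa/n_3)$. Induction confirms the bound $|s_2|\le2$ and gives the final value $P(\xi)+O(n_2\kappa/n_3)$.

By (15), the cycle therefore moves the estimate by $\beta v$, where $\|v\|\le2n_1$ and $a^Tv\ge P_0/(8\kappa^2)$. Since $\|a\|\le1$ and $4\beta n_1^2\le P_0/(8\kappa^2)$,

$$\|a-\beta v\|^2\le\Big(1-\frac{\beta P_0}{8\kappa^2}\Big)\|a\|^2.$$

Each of $n_1$, $n_2$, $n_3$, $1/P_0$ and $1/\beta$ is $\kappa^{O(p)}$. Repeating the cycle $\kappa^{O(p)}$ times and then clearing $s$ proves the upper bound.

*Lower bound.* For $\|\theta\|\le1$, let

$$F_\theta(\vartheta)=\min\{\kappa\|\vartheta-\theta\|,\ 1+\|\vartheta\|\},$$

so that $y=0$. This model satisfies (A1) and (A2). It differs from $1+\|\vartheta\|$ only within distance $2/(\kappa-1)$ of $\theta$.

Run a sequence of $\nu$ steps from the zero state with $r(\vartheta)=-1-\|\vartheta\|$. If no evaluation point lies within $2/(\kappa-1)$ of $\theta$, the run for $F_\theta$ is identical, and it must end within $1/2$ of $\theta$. Thus $\nu$ balls of radius $2/(\kappa-1)$ and one ball of radius $1/2$ cover the unit ball. Comparing volumes gives the claim. ∎

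### 5.1 Observers in the Original Coordinates

Next, the record is replaced by a measured output. Consider

$$\dot x=f(t,x),\qquad y=h(t,x),\qquad x\in\mathbb R^n,\quad y\in\mathbb R^{n_y},$$

with $f$ and $h$ smooth. Unknown parameters may be included as constant states, and known smooth inputs through the argument $t$. Define

$$h_0=h,\qquad h_{l+1}=\partial_th_l+D_xh_l\,f,\qquad H=(h_0,\dots,h_\ell).$$

The following assumptions are made for some $\ell\ge0$.

**(B1)** The maps $f,h_0,\dots,h_{\ell+1}$ are $L$-Lipschitz in $x$ for every $t$.

**(B2)** The true trajectory satisfies $\|H(t,x')-H(t,x(t))\|\ge\lambda\|x'-x(t)\|$ for all $t\ge0$ and $x'\in\mathbb R^n$.

The observer has the state $(\hat x,s)\in\mathbb R^n\times\mathbb R^2$. Between the sampling times $t_j=j\tau$, it follows $d\hat x/dt=f(t,\hat x)$ with $s$ constant. At $t_j$, it is updated by

$$\begin{bmatrix}\hat x\\ s\end{bmatrix}\leftarrow\begin{bmatrix}\hat x\\ s\end{bmatrix}+K_j\begin{bmatrix}y(t_j)-h(t_j,\hat x)\\ s\end{bmatrix}.\tag{17}$$

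**Theorem 4.** Given $n,n_y,\ell,L$ and $\lambda$, there is $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$, there is a periodic sequence $K_j$, depending only on these numbers and $\tau$, such that $\|\hat x-x\|+\|s\|$ tends to zero exponentially. This holds for every system and trajectory satisfying (B1) and (B2), and for every initial observer state.

*Proof.* Put $e=\hat x-x$ and

$$F_t(\xi)=H(t,x(t)+\xi)-H(t,x(t)).$$

For each $t$, this map satisfies (A1) with constant $L\sqrt{\ell+1}$, and (A2) with $\theta=0$. With $H^+=(h_1,\dots,h_{\ell+1})$,

$$\partial_tF_t(\xi)=H^+(t,x+\xi)-H^+(t,x)-D_xH(t,x+\xi)\big[f(t,x+\xi)-f(t,x)\big].$$

Hence (B1) gives

$$\|F_t(\xi)-F_{t'}(\xi)\|\le C|t-t'|\,\|\xi\|.\tag{18}$$

Take the steps of Lemma 4 for $p=n$, $m=(\ell+1)n_y$ and $\varepsilon=1/4$, regarded as acting on $(e,s_1)$. Each step adds a fixed vector times either $s_1$ or one component of $-F_t(e)$. A step is imitated in a block of $\ell+2$ samples, during which $\hat x$ runs freely until the last sample.

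In free motion, $\|\dot e\|\le L\|e\|$. The $l$th derivative of $y-h(t,\hat x)$ is $h_l(t,x)-h_l(t,\hat x)$, which has norm at most $L\|e\|$ for $l\le\ell+1$. Thus a forward difference quotient of order at most $\ell$ gives the required component of $-F_t(e)$ with error $O(\tau\|e\|)$.

This quotient is linear in the sampled output errors. It is accumulated in $s_2$, which is overwritten at the first sample. At the last sample, the fixed vector times $s_2$, or times $s_1$ as appropriate, is added to $(\hat x,s_1)$. All these operations have the form (17).

Let $t_0$ be the start of a pass through all the blocks, and let $E=\max\{\|e\|,|s_1|\}$. The number of blocks does not depend on $\tau$. By (18), each block differs from the exact step for $F_{t_0}$ by $O(\tau E)$. Since the exact steps are uniformly Lipschitz, the whole pass gives

$$E^+\le(1/4+C\tau)E\le E/2$$

for small $\tau$. From the first update of a pass onward, $e$ and $s$ are bounded by a $\tau$-dependent multiple of $E(t_0)$. Exponential convergence follows. ∎

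*Remark 5.* For a time-invariant system whose trajectory stays in a known compact set $X$, it is enough that $H$ be injective on $X$ with a Jacobian of full column rank there. Then $H$ is bi-Lipschitz on a compact neighborhood $X'$ of $X$. Cut off $f$ and $h$ smoothly outside a neighborhood of $X'$. Append a smooth output that vanishes near $X$, is positive outside the interior of $X'$, and equals $\|x\|$ far away. Its measured value is zero, and the modified system satisfies (B1) and (B2).

## 6 Examples

The first example shows that Theorem 2 uses the least possible number of states. The second shows what the auxiliary state does.

### 6.1 Example 1

Consider the plant with unknown phases

$$\dot x_j=x_j\sin(x_j+\theta_j)+u_j,\qquad j=1,\dots,p,\qquad\Theta=[0,3\pi/2]^p.$$

Record one point with all $x_j=\pi/2$ and one with all $x_j=\pi$. After the inputs are subtracted and the rows are scaled,

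$$F_0(\vartheta)=(\cos\vartheta_j,\ \sin\vartheta_j)_{j=1}^p.$$

This map is injective on $\Theta$ and satisfies $DF_0^TDF_0=I$. By Remark 1, Theorem 2 applies.

Now let $\theta=(\pi/4,\dots,\pi/4)$. The squared prediction error is $\sum_j(2-2\cos(\vartheta_j-\theta_j))$. It has $2^p$ local minima on $\Theta$, one for each choice of $\vartheta_j\in\{\pi/4,3\pi/2\}$. The projected gradient law therefore fails globally.

Adding $\pi$ to one phase reverses the corresponding column of the Jacobian. This happens for every record of the plant, so no experiment provides a monotone instrument.

Shifting all phases and using Theorem 1(b) excludes every linear law (2) with $p$ states. Shifting one phase and using Theorem 1(c) excludes every constant gain. The least order of a linear law (2) that converges exponentially for all $\theta\in\Theta$ is therefore exactly $p+1$.

### 6.2 Example 2

Let $p=m=1$, $d=0$ and $F(\vartheta)=J\vartheta$, where $\lambda\le|J|\le L$ and the sign of $J$ is unknown. From $s=0$, the probes (P2) with $\Gamma=0$, $\xi=1$ and $\eta=\pm1$ return

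$$s=(\exp(\mp J)-1)(\hat\theta-\theta).$$

Run the two probes in turn. After each, move $\hat\theta$ by $-\beta s$ and apply (P1). As $c\to0$ in (P1), the parameter error is multiplied by

$$1-2\beta(1+\beta)(\cosh J-1).$$

For small $\beta$, this is a contraction for either sign of $J$. The auxiliary state has produced an even function of $J$, which the determinant identity in Theorem 1(b) prevents when $q=0$.

## 7 Conclusion

For globally Lipschitz models, a law that is linear in the prediction error can converge globally and exponentially exactly when the record separates the true parameter at a linear rate. A periodic gain and one auxiliary state replace the monotone instrument, and the gain needs only the dimensions and two bounds on the model. The same construction gives observers with linear output injection in the original coordinates.

These are existence results. Schedules that cover all models of a large condition number are necessarily exponentially long in $p$, and the sharp error bound concerns recording errors that stay fixed during a period. Two questions remain open: how long the schedule must be for vector prediction errors, and whether the sampled law (14), to which Theorem 1(b) does not apply, needs an auxiliary state.
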